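# Adaptive Min-Max Optimization in Multiclass Queues with Arbitrary Traffic and Extra Server Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

A single preemptive server must meet $N$ goals, each a bound on a weighted sum of end-to-end response times. No statistical assumption is made about arrivals, service requirements or feedback. The scheduler observes only arrivals, their weights, and departures. Its largest performance ratio at a fixed speed $s$ is compared with that of the best unit-speed schedule chosen in hindsight. For $s>2$ the best possible factor is $\Theta(\log N)$. For $1<s<2$ it is at least of order $(\log N/\log\log N)^2$ and at most of order $(\log N)^3(\log\log N)^2$. Thus any fixed amount of extra speed yields a polylogarithmic factor, and speed 2 is the threshold for a logarithmic one. The lower bounds also hold for randomized schedulers that learn each service requirement on arrival.

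**Keywords:** Multiclass Queues, Adaptive Control, Response Time Goals, Competitive Analysis.

## 1 Introduction

A single server works for finitely many jobs, which arrive at arbitrary times $0\le r_1\le r_2\le\cdots$. A job may visit any number of queueing nodes, in any order, before it leaves. The total service requirement of job $j$ is $p_j>0$, and its response time $R_j$ is the time from its arrival to its final departure. A schedule of speed $s$ divides a service rate of at most $s$ among the jobs present. Preemption is allowed.

Performance is judged by a set $\mathcal N:=\{1,\dots,N\}$ of goals. Job $j$ carries a nonzero vector of weights $w_{ij}\ge0$, and the *performance ratio* of goal $i$ is

$$D_i:=\sum_j w_{ij}R_j .$$

The goal is met if $D_i\le1$. In the basic example, class $i$ has $n_i$ jobs and asks for an average response time of at most $g_i$. Then $w_{ij}=1/(n_ig_i)$ for its jobs and $w_{ij}=0$ for all others. General weights also allow classes to overlap.

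A policy is *admissible* if it uses only $N$, $s$, and the past arrival times, weights and departure times. Let $D^*$ be the least value of $\max_iD_i$ over unit-speed schedules that know the entire input.

**Problem (G)** Find the infimum $\rho_N(s)$ of the numbers $\rho$ for which some admissible policy of speed $s$ guarantees, on every input,

$$\max_{i\in\mathcal N}D_i\le\rho\,\max\{D^*,1\}.$$

By rescaling the weights, the 1 on the right can be replaced by any positive number. So $\rho_N(s)$ is a competitive ratio with an arbitrarily small additive constant. Our main result is the following.

**Theorem 1** *Fix $s>1$. There are constants $c,C>0$, depending only on $s$, such that the following hold for all large $N$.*

*(a) If $s>2$, then $c\log N\le\rho_N(s)\le C\log N$.*

*(b) If $1<s<2$, then*

$$c\left(\frac{\log N}{\log\log N}\right)^2\le\rho_N(s)\le C(\log N)^3(\log\log N)^2 .$$

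*The lower bound in (a) and the upper bound in (b) also hold at $s=2$.*

The upper bounds are attained by deterministic policies. They therefore hold on every finite sample path of any stochastic model, whether or not it is stationary or stable. Two consequences concern running averages and exact compliance.

**Corollary 1** *Fix $s>2$. Suppose that each of $N\ge2$ disjoint classes has at most $n$ jobs, where $n\ge4$ is known. Suppose also that some unit-speed schedule keeps the average response time of the first $m$ jobs of class $i$ at most $g_i$, for all $i$ and $m$. Then an admissible policy of speed $s$ keeps all these averages at most $C(\log N+\log\log n)g_i$. This order is optimal when $2N^2\le n\le2^N$.*

**Corollary 2** *The speed that an admissible policy needs in order to meet all goals on every input with $D^*\le1$ is $O(\log N)$ and $\Omega(\log N/\log\log N)$.*

Our starting point is the work of Bhattacharya, Georgiadis and Tsoucas [4]. Their adaptive policies minimize convex functions of the long-run average delays in an $M/GI/1$ queue with Bernoulli feedback. With Viniotis [5], they had earlier minimized performance ratios lexicographically in the queue without feedback. Li and Neely [13] later treated delay constraints and power control. Two concerns in [4] are that traffic fluctuates and that statistical assumptions should be as weak as possible. The guarantees in these papers, however, are proved for Poisson traffic with fixed rates. Theorem 1 describes what adaptation can guarantee when there is no traffic model at all.

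Comparison with a slower server is due to Kalyanasundaram and Pruhs [12]. Some such concession is necessary, since Motwani, Phillips and Torng [14] showed that the ratio is unbounded at $s=1$ even for one goal. For one goal and any $s>1$, Bansal and Dhamdhere [3] obtained a constant ratio. Applying their policy to the sum of the goals gives $\rho_N(s)=O(N)$. We know of no better earlier bound for Problem (G).

Chekuri, Im and Moseley [6] obtain a constant ratio with extra speed in the special case where every job has a goal of its own. Im, Moseley and Pruhs [11] use speed $2+\epsilon$ for objectives of the form $\sum_jw_jg(R_j)$. Neither setting has several budgets that are each shared by many jobs. Logarithmic ratios are familiar in online load balancing [1], [2], [10], and polylogarithmic ones in min-max paging [7]. In those problems the cost of a decision is known when the decision is made. A neglected queue, by contrast, holds a backlog whose cost is still to come.

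This difference defeats the natural rule of serving the class with the largest current ratio, as was found in [6]. Here is a short example. Let class $m$ consist of one job with requirement $2^{-m}$ and goal $2^{1-m}$. Serving shorter jobs first meets every goal at unit speed. Now release job $m+1$ so that, under the largest-ratio rule, its ratio catches up with that of job $m$ just as job $m$ leaves. It receives no service until then, so its final ratio exceeds that of job $m$ by $1/(2s)$. The last ratio is $N/(2s)$.

Our policies use exponential prices and an increasing estimate of the optimum, as in Aspnes et al. [1]. They share the server among recent arrivals, following Edmonds and Pruhs [9] and the weighted version in [8]. The potential in Lemma 7 also comes from that line of work. Two ingredients are new. The first is a price that varies with a job's position in the queue, which makes price increases inexpensive. The second is an auction, which lets the sharing rule and a rule for clearing backlogs use the same capacity.

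The result complements [4] and does not contain it. We allow preemption and extra speed, and our goals concern end-to-end response times rather than delays at individual nodes. We do not determine the exact order of $\rho_N(s)$ for $1<s\le2$.

The policies are defined in §2 and analyzed in §3. The lower bounds are proved in §4. The Appendix contains a counting lemma and the proofs of the corollaries.

Concerning notation, logarithms are natural unless a base is shown, $|I|$ is the length of an interval $I$, and $x^+:=\max\{x,0\}$. Processes are right continuous. Simultaneous events are handled one at a time, and time arguments are often omitted.

## 2 Two policies for min-max optimization

### 2.1 Preliminaries

Let $Q(t)$ be the set of jobs present at time $t$, and let $a_j:=t-r_j$ be the age of job $j$. The policies use constants $\epsilon$ and $M$, and a nondecreasing step function $\Gamma(t)\ge1$ called the *scale*. These are specified in §2.2. Put

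$$\eta:=\frac{\epsilon}{M\Gamma}.$$

**Prices.** Let $E_i$ be the sum of $w_{ij}R_j$ over the jobs that have departed. For $j\in Q$ define

$$\pi_{ij}:=\exp\Big\{\eta\Big(\epsilon E_i+\sum_{l\in Q,\ l<j}w_{il}a_l\Big)\Big\},\qquad \omega_j:=\sum_iw_{ij}\pi_{ij},\qquad W:=\sum_{j\in Q}\omega_j. \tag{1}$$

The price $\pi_{ij}$ counts the delay of departed jobs at a discount and that of older waiting jobs in full. It ignores younger waiting jobs.

**Sharing.** Lay intervals of lengths $\omega_j$, $j\in Q$, end to end on $[0,W]$ in order of arrival. The *sharing rule* divides its capacity in proportion to the overlap of these intervals with $[(1-\epsilon)W,W]$. Its fractions $\nu_j$ sum to one and satisfy

$$\nu_j\le\frac{\omega_j}{\epsilon W},\qquad\text{and}\qquad \sum_{l\in Q,\ l\le j}\omega_l\ge(1-\epsilon)W\ \text{ whenever }\nu_j>0. \tag{2}$$

**Blocks.** A *block* is a time interval $I=[k2^h,(k+1)2^h)$, where $k\ge0$ and $h$ are integers. Set

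$$t_I:=\sup I+\epsilon|I|,\qquad I^+:=[\inf I,t_I),\qquad q_I(t):=\max_i\sum_{j\in Q(t),\ r_j\in I}w_{ij}.$$

The block is *overdue* at time $t$ if

$$t\ge t_I\qquad\text{and}\qquad\epsilon^2|I|\,q_I(t)>\Gamma(t). \tag{3}$$

After $t_I$ the function $q_I$ cannot increase. Hence the times at which $I$ is overdue form an interval that starts at $t_I$ and may be empty. To *serve* $I$ is to divide capacity among the present jobs that arrived in $I$, in proportion to $w_{ij}$, where $i$ is the least index attaining $q_I$.

**Congestion.** Define

$$\chi(t):=\max_i\ \max_{j\in Q}\ a_j\sum_{l\in Q,\ l\le j}w_{il},$$

with $\chi=0$ when $Q$ is empty. This function is continuous except for downward jumps at departures.

### 2.2 The policies

Policy $u_1$ requires $s>2$, and for it we put $s':=s/2$. Policy $u_2$ requires $s>1$, and for it $s':=s$. In either case fix $0<\epsilon\le1/10$ such that

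$$(1-\epsilon)^2s'>e^{2\epsilon}+(54+3s)\epsilon. \tag{4}$$

Let

$$K:=N/\epsilon^2,\qquad H:=\log(2K),\qquad P:=8H/\epsilon,\qquad\gamma:=\epsilon^2/\log_2P .$$

The remaining constants depend on the policy.

| Policy | $A$ | $M$ | $\Lambda$ |
|---|---|---|---|
| $u_1$ | $1/\epsilon$ | $50A^2/\epsilon^2$ | $M$ |
| $u_2$ | $H/\gamma$ | $50A^2/\epsilon^2$ | $1/\epsilon$ |

In both cases $A\ge2$ and $M,\Lambda\ge1/\epsilon$.

**Policy $u_1$** Half of the capacity follows the sharing rule. The other half serves an overdue block with the earliest deadline $d_I:=t_I+A|I|$, if any block is overdue. Set $\beta:=W$.

**Policy $u_2$** The sharing rule bids $W(t)$, and each overdue block $I$ bids

$$\tau_I(t):=\max\Big\{e^\epsilon\inf_{I^+}\beta,\ \epsilon^2q_I(t_I)\Big\}\,e^{\gamma(t-t_I)/|I|}. \tag{5}$$

Here $\beta(t)$ is the highest bid at time $t$. The whole capacity goes to a highest bidder, with ties broken in a fixed way. The definition is not circular, because $I^+$ precedes $t_I$.

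For both policies put $B(t):=\int_0^t\beta$. The scale obeys

**Rule (R)** Initially $\Gamma=1$. Whenever $\chi$ reaches $M\Gamma$ or $B$ reaches $K\Gamma$, the scale is multiplied by $\Lambda$.

At all times, therefore,

$$\eta\chi\le\epsilon,\qquad B\le K\Gamma. \tag{6}$$

The policies are well defined. They work at rate at least $s/2$ whenever a job is present, so all jobs leave within a bounded time. By (3), only finitely many blocks can become overdue. Prices and bids are then bounded, and the scale changes finitely often. Between arrivals, departures, scale changes and the instants at which blocks become overdue, the service rates are explicit functions of time.

## 3 Performance of policies $u_1$ and $u_2$

### 3.1 Preliminaries

This section proves

**Theorem 2** *Under $u_1$ with $s>2$, and under $u_2$ with $s>1$, every input satisfies*

$$\max_iD_i\le\epsilon^{-2}\Lambda MH\max\{D^*,1\}.$$

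For fixed $s$, the factor is $O(H)$ under $u_1$ and $O(H^3\log^2H)$ under $u_2$. These are the upper bounds of Theorem 1.

An informal description may help. Think of $\beta$ as the price of service. The policy buys service faster than an optimal schedule does, so at these prices it earns a surplus proportional to $B$. We show that every other term in the comparison is a small multiple of $B$ or is of order $ND^*$. This bounds $B$, and exponential prices turn that bound into a logarithmic bound on delay. There are two obstacles.

(a) Raising the price of an old job revalues all the work by which the policy has fallen behind since that job arrived. This cost has to be small compared with $B$. The form of (1) achieves this as long as congestion is bounded.

(b) Congestion is bounded by serving overdue blocks. Under $u_2$ this takes capacity away from the sharing rule, possibly when prices are high. The bids (5) ensure that, in total, blocks pay little more than the optimal schedule paid for the same work.

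### 3.2 A result on prices

Set

$$x_i:=\epsilon E_i+\sum_{j\in Q}w_{ij}a_j,\qquad X_i:=e^{\eta x_i},\qquad Y_i:=\frac{X_i-1}{\eta}=\int_0^{x_i}e^{\eta y}\,dy.$$

The cost in obstacle (a) is

$$S(T):=\sum_j\int a_j\,d\omega_j^+ .$$

Here $d\omega_j^+$ is the positive variation of $\omega_j$, and the integral covers the stay of job $j$ up to time $T$.

**Lemma 1** *For every $T$,*

$$\sum_i\sup_{t\le T}Y_i(t)\le2B(T),\qquad S(T)\le6\epsilon B(T).$$

**Proof** Sums over $j$ and $l$ range over $Q$. Let $q_i:=\sum_jw_{ij}$. Since $1-e^{-y}\le y$, (6) gives

$$\sum_lw_{il}(X_i-\pi_{il})\le\eta X_i\sum_lw_{il}\sum_{j\ge l}w_{ij}a_j=\eta X_i\sum_jw_{ij}\,a_j\sum_{l\le j}w_{il}\le\epsilon X_iq_i. \tag{7}$$

Hence $\beta\ge W\ge(1-\epsilon)\sum_iX_iq_i$, and

$$G:=\sum_i\int_0^TX_iq_i\,dt\le2B(T).$$

Between events $\dot Y_i=X_iq_i$. An arrival leaves $Y_i$ unchanged, while a departure or a scale change can only lower it. Also $Y_i(0)=0$ and $Y_i\ge0$. This proves the first assertion. It also shows that the downward jumps of all the $Y_i$ add up to at most $G$.

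Next, $\eta w_{ij}a_j\pi_{ij}\le\pi_{ij}(e^{\eta w_{ij}a_j}-1)$, and the right-hand sides telescope along the queue. Thus for $l\in Q$,

$$\eta\sum_{j>l}w_{ij}a_j\pi_{ij}\le X_i-\pi_{il},\qquad\eta\sum_{j<l}w_{ij}a_j\pi_{ij}\le\pi_{il}. \tag{8}$$

Between events, (8) and (7) give

$$\sum_jw_{ij}a_j\dot\pi_{ij}=\sum_lw_{il}\,\eta\sum_{j>l}w_{ij}a_j\pi_{ij}\le\epsilon X_iq_i .$$

The continuous part of $S(T)$ is therefore at most $\epsilon G$. Arrivals and scale changes raise no existing price.

Suppose that job $l$ departs, and put $m:=\eta w_{il}a_l$. The prices $\pi_{ij}$ with $j>l$ do not increase. Those with $j<l$ are multiplied by $e^{\epsilon m}$. By (8) and convexity, the contribution of goal $i$ to $S(T)$ is at most

$$(e^{\epsilon m}-1)\pi_{il}/\eta\le\epsilon(e^m-1)\pi_{il}/\eta .$$

Just before the departure $X_i\ge\pi_{il}e^m$. So $Y_i$ falls by

$$X_i\big(1-e^{-(1-\epsilon)m}\big)/\eta\ge(e^m-e^{\epsilon m})\pi_{il}/\eta\ge(1-\epsilon)(e^m-1)\pi_{il}/\eta .$$

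Each contribution is thus at most $2\epsilon$ times the corresponding fall in $Y_i$. Departures contribute at most $2\epsilon G$ in all, and $S(T)\le3\epsilon G\le6\epsilon B(T)$. □

The other ingredient of Theorem 2 is

**Lemma 2** *At all times, $\Gamma\le\Lambda\max\{D^*,1\}$.*

**Proof of Theorem 2** After the last departure $x_i=\epsilon D_i$. By Lemma 1 and (6),

$$e^{\eta\epsilon D_i}=1+\eta Y_i\le1+2\eta K\Gamma\le2K .$$

So $D_i\le H/(\eta\epsilon)=\epsilon^{-2}MH\Gamma$, and Lemma 2 completes the proof. □

### 3.3 Verification of the bound on the scale

We now prove Lemma 2. Fix a unit-speed schedule attaining $D^*$ and call it the *reference schedule*. It exists because any schedule is dominated by the preemptive priority rule given by its order of departures. Its quantities are marked with a star.

There is nothing to prove if $\Gamma$ stays below $D^*$. Otherwise let $t_0$ be the first time at which $\Gamma\ge D^*$, and put $\Gamma_0:=\Gamma(t_0)$. Either $t_0=0$ or the scale has just changed. In both cases

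$$\Gamma_0\le\Lambda\max\{D^*,1\},\qquad\chi(t_0)\le M\Gamma_0/\Lambda,\qquad B(t_0)\le\epsilon K\Gamma_0. \tag{9}$$

It suffices to show that the scale never changes again. Suppose that its next change occurs at a time $T>t_0$. We exclude in turn the two causes allowed by Rule (R).

Call job $j$ *$I$-fast* if $r_j\in I$ and $R_j^*\le\epsilon|I|$. The reference schedule serves such a job entirely within $I^+$.

**Lemma 3** *Whenever a block $I$ is served during $[t_0,T)$, at least a fraction $1-\epsilon$ of that service goes to $I$-fast jobs.*

**Proof** For each $i$, the jobs with $R_j^*>\epsilon|I|$ have total weight at most $D^*/(\epsilon|I|)\le\Gamma_0/(\epsilon|I|)$. By (3), this is less than $\epsilon q_I$. □

#### The change is not caused by $\chi$

Say that two blocks of equal length have the *same parity* if their indices $k$ do. We regard the formula (5) as defined for all $t$.

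**Lemma 4** *Under $u_2$, the following hold at every time $t$.*

*(a) If $I$ is overdue, then $\Gamma(t)e^{\gamma(t-t_I)/|I|}<|I|\tau_I(t)\le e^H\Gamma(t)$.*

*(b) If $I$ and a later block $I'$ are both overdue and have the same length and parity, then the constant ratio $\tau_{I'}/\tau_I$ is at least $e^{\epsilon/2}$.*

*(c) At most $6H/\epsilon$ blocks of any one length are overdue.*

**Proof** (a) The lower bound follows from (3), (5) and $q_I(t_I)\ge q_I(t)$. For the upper bound it suffices, by (6), to show that $|I|\tau_I(t)\le2B(t)$.

If $t-t_I\ge|I|$, then $\beta\ge e^{-\gamma}\tau_I(t)$ on $[t-|I|,t]$, which is enough. Otherwise the exponential factor in (5) is at most $e^\gamma$. We have $|I|\inf_{I^+}\beta\le B(t)$. We also have $\epsilon|I|q_I(t_I)\le B(t)$, because $W\ge q_I(t_I)$ on $[\sup I,t_I)$. Hence $|I|\tau_I(t)\le e^{\epsilon+\gamma}B(t)\le2B(t)$.

(b) Since $\inf I'\ge t_I$, block $I$ is overdue throughout $(I')^+$. On that interval $\beta\ge e^{-2\gamma}\tau_I(t_{I'})$. Now use (5) and $\gamma\le\epsilon/4$.

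(c) By (a) and (b), at most $1+2H/\epsilon$ blocks of each parity are overdue. □

**Lemma 5** *Under either policy, a block $I$ that is overdue at a time $t\in[t_0,T)$ satisfies $t<t_I+A|I|$.*

**Proof** For $u_2$ this follows from Lemma 4(a). Consider $u_1$. If $t_I\le t_0$, then by (9),

$$\epsilon|I|q_I(t_0)\le\chi(t_0)\le\Gamma_0 .$$

So no block is overdue at $t_0$.

If the assertion fails, some block is overdue at its own deadline $d\in(t_0,T)$. Take the union of the overdue intervals of all blocks with deadline at most $d$. Let $t_1$ be the left end of the component that contains $d$. Then $t_0<t_1<d$.

Throughout $[t_1,d]$, the second half of the server serves blocks $I$ with $t_I\ge t_1$ and $d_I\le d$. These have $|I|\le\epsilon(d-t_1)$, and therefore

$$I^+\subseteq[t_1-2\epsilon(d-t_1),\,d].$$

The reference schedule completes all their fast jobs within this interval. Lemma 3 now gives $(1-\epsilon)s/2\le1+2\epsilon$, contrary to (4). □

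**Lemma 6** *On $[t_0,T)$ one has $\chi\le\frac45M\Gamma_0$.*

**Proof** Fix $t$, $i$ and $a>0$. Choose a power of two $L$ with $a/(4A)<L\le a/(2A)$. The present jobs with ages in $[a,2a)$ arrived in at most $4A+2\le5A$ blocks of length $L$.

Each of these blocks has $t-t_I\ge a-2L\ge AL$, so by Lemma 5 it is not overdue. Its weight for goal $i$ is then at most $\Gamma_0/(\epsilon^2L)\le4A\Gamma_0/(\epsilon^2a)$. Summing over the age ranges $[a,2a),[2a,4a),\dots$, we find that the jobs of age at least $a$ have weight at most $40A^2\Gamma_0/(\epsilon^2a)$. □

#### The change is not caused by $B$

By Lemma 6 we must have $B(T)=K\Gamma_0$. Write $\bar B$ for this number. By (9) and the choice of $K$,

$$\int_{t_0}^T\beta\ge(1-\epsilon)\bar B,\qquad N\Gamma_0=\epsilon^2\bar B. \tag{10}$$

Let $\sigma(t)$ be the capacity given to the sharing rule, and let $y_j(t)$ be the service that this rule has given to job $j$. Let $y_j^*(t)$ be the total service given to $j$ by the reference schedule. Put

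$$f_j:=y_j(T)/p_j,\qquad v_0:=\sum_jf_j\dot y_j^* .$$

Thus $v_0\le1$ is the rate at which the reference schedule performs the work that our policy performs by sharing.

**Lemma 7**

$$(1-\epsilon)\int_{t_0}^T\sigma\beta\le\int_0^Tv_0\beta+(6+3s)\epsilon\bar B .$$

**Proof** On $[0,T]$ define

$$z_j:=(f_jy_j^*-y_j)^+,\qquad\Phi:=\sum_{l,j\in Q,\ l\le j}\omega_lz_j,\qquad W^*:=\sum_{j\in Q\cap Q^*}\omega_j .$$

An arrival does not change $\Phi$, and removing the terms of a departing job cannot increase it. The coefficient of $\omega_l$ is at most $\sum_{j\ge l}y_j^*\le a_l$. So all changes of prices together increase $\Phi$ by at most $S(T)$.

It remains to consider the changes of the $z_j$, whose coefficients are at most $W$. For $j\in Q\cap Q^*$ we have $\dot z_j\le f_j\dot y_j^*$ almost everywhere. These jobs increase $\Phi$ at rate at most $v_0W$.

For $j\in Q\setminus Q^*$ we have $z_j=y_j(T)-y_j$, so $\dot z_j=-\sigma\nu_j\le0$. By (2), these jobs decrease $\Phi$ at rate at least $(1-\epsilon)\sigma(W-W^*/\epsilon)$. We use this bound only after $t_0$. Since $\Phi(0)=0$ and $\Phi\ge0$,

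$$(1-\epsilon)\int_{t_0}^T\sigma W\le\int_0^Tv_0W+S(T)+\frac s\epsilon\int_{t_0}^TW^*. \tag{11}$$

Now $\pi_{ij}\le1+\eta Y_i$ and $\sum_jw_{ij}R_j^*\le\Gamma_0$. On $[t_0,T)$ we have $\eta\Gamma_0=\epsilon/M\le\epsilon^2$. Lemma 1 and (10) give

$$\int_{t_0}^TW^*\le N\Gamma_0+2\epsilon^2\bar B=3\epsilon^2\bar B .$$

Substitute this and $S(T)\le6\epsilon\bar B$ into (11). Finally, $W\le\beta$ and $\sigma W=\sigma\beta$ under both policies. □

Under $u_1$ we have $\sigma=s/2$. Lemma 7 and (10) then give $(1-\epsilon)^2s/2\le1+(6+3s)\epsilon$, contrary to (4). This proves Lemma 2 for $u_1$.

For $u_2$ we must also account for the service given to blocks. For a block that is overdue at some time up to $T$, let

$$\Delta_I:=\Big(\sup\{\tau_I(t):t\le T,\ I\text{ overdue at }t\}-e^\epsilon\tau_I(t_I)\Big)^+ .$$

Sums over $I$ below range over these blocks. The next lemma says that the growth of bids costs little. It is proved in Appendix A.

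**Lemma 8** *Under $u_2$, $\sum_I|I|\Delta_I\le20\epsilon\bar B$.*

Let $\mu_I(dt)$ be the service given to $I$-fast jobs during $[t_0,T)$ while $I$ is served. Let $f_{jI}$ be the fraction of $p_j$ delivered in this way, and put $v_I:=\sum_jf_{jI}\dot y_j^*$. Since $f_j+\sum_If_{jI}\le1$ for every job,

$$v_0+\sum_Iv_I\le1. \tag{12}$$

Moreover $v_I$ vanishes outside $I^+$, and the total mass of $\mu_I$ equals $\int v_I\le2|I|$.

**Lemma 9** *Under $u_2$,*

$$(1-\epsilon)\int_{t_0}^T(s-\sigma)\beta\le e^{2\epsilon}\sum_I\int_0^Tv_I\beta+48\epsilon\bar B .$$

**Proof** A block is served only when its bid equals $\beta$. By Lemma 3, the left side is therefore at most $\sum_I\int\tau_I\,d\mu_I$. At the times concerned,

$$\tau_I(t)\le e^{2\epsilon}\inf_{I^+}\beta+2\epsilon^2q_I(t_I)+\Delta_I .$$

The first term contributes at most $e^{2\epsilon}\sum_I\int_0^Tv_I\beta$. By Lemma 8, the third contributes at most $40\epsilon\bar B$.

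The second term contributes at most $4\epsilon^2\sum_I|I|q_I(t_I)$. Let $\tilde R_j$ be the time that job $j$ spends in the system up to $T$. This job is counted in at most one block of each length, and only when $\epsilon|I|\le\tilde R_j$. The lengths of these blocks sum to at most $2\tilde R_j/\epsilon$. All prices are at least one, so

$$4\epsilon^2\sum_I|I|q_I(t_I)\le8\epsilon\sum_{i,j}w_{ij}\tilde R_j\le8\epsilon\int_0^TW\le8\epsilon\bar B .\qquad\square$$

Add the inequalities of Lemmas 7 and 9, and use (10) and (12). The result is

$$(1-\epsilon)^2s\le e^{2\epsilon}+(54+3s)\epsilon,$$

which contradicts (4). This proves Lemma 2 for $u_2$.

## 4 Two lower bounds

In this section a policy may be randomized and may learn $p_j$ on arrival. Its backlogs and costs are understood as expectations. The constructions depend only on these expectations, so each produces a fixed input.

**Theorem 3** *Consider such a policy, of speed $s\ge1$. In each case below there is an input with $D^*\le1$, disjoint classes and a common weight for all jobs, on which the stated bound holds.*

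*(a) With $k:=\lceil3s\rceil$,*

$$\max_iE[D_i]\ge\frac{\lfloor\log_kN\rfloor}{9s}.$$

*(b) If $s<2$, $N\ge16$ and $\ell:=\lfloor\log N/(2\log\log N)\rfloor\ge7$, then*

$$\max_iE[D_i]\ge\frac{(2-s)^2\ell^2}{768}.$$

Each job will have weight $1/b$ for its own class, where $b$ is a large integer. The *cost* of a set of jobs is their total weighted response time. A *stream of weight $c$* consists of $cb$ jobs of one class, each with requirement $1/(cb)$, arriving at equal spacings during a window of length one. We use three facts.

(F1) A stream served alone at unit speed, as it arrives, costs $1/b$.

(F2) A stream finished within time $h$ of its start costs at most $ch$.

(F3) If the policy has unfinished work at least $y$ from streams of weight $c$, then these jobs cost it at least $cy^2/(2s)$ over the next $y/s$ time units.

For (F3), note that the weight present is at least $c$ times the unfinished work, and that this work falls at rate at most $s$.

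### 4.1 Proof of Theorem 3(a)

We run a tournament, in the spirit of the lower bound for load balancing in [2]. Let $m:=\lfloor\log_kN\rfloor$ and $b:=2kN$. Start with $k^m$ classes. In each of $m$ rounds, divide the remaining classes into groups of $k$. Each group holds a contest in a period of its own, of length $k+1$.

During the first time unit of a contest, every member sends a stream of weight $1/(2k)$. At the end of that unit the policy has unfinished work at least $k-s\ge2k/3$. By (F3), the contest costs it at least $k/(9s)$. Some member therefore incurs at least $1/(9s)$, and only that member advances. The final winner has expected ratio at least $m/(9s)$.

A unit-speed schedule can serve the winner of each contest as its stream arrives, and then finish the other streams within time $k$ of the start. By (F1) and (F2), a win costs $1/b$ and a loss costs at most $1/2$. Each class loses at most once. So $D^*\le1/2+m/b\le1$. □

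### 4.2 Proof of Theorem 3(b)

Put $\delta:=2-s$, $\kappa:=\ell^2$ and $b:=4\kappa^\ell N$. Note that $\kappa\ge48$ and $\kappa^\ell\le N$.

The input consists of episodes that start $2\ell$ time units apart. Each involves class 1 and a *fresh* class, not used before. In window $h=1,2,\dots$ of an episode, the fresh class sends a stream of weight $1/4$, and class 1 sends a stream of weight $c_h:=\kappa^{h-\ell}$.

The episode *stops* after window $h$ if at least $\delta/2$ of the latest stream of class 1 is then unfinished. By (F3), that stream costs the policy at least $c_h\delta^2/16$.

If the episode has not stopped after any of the windows $1,\dots,\ell$, we end the input. In each window the policy then gave more than $1-\delta/2$ to class 1, and hence less than $s-1+\delta/2=1-\delta/2$ to the fresh class. The fresh class is left with unfinished work at least $\ell\delta/2$. By (F3), its cost is at least $\ell^2\delta^2/64$.

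Let $\Sigma$ be the sum, over the episodes so far, of the last weight $c_h$ used. We also end the input as soon as $\Sigma\ge\kappa/48$. If all episodes stopped, class 1 has then incurred at least $\delta^2\kappa/768$. Either ending gives the required bound.

Each episode adds between $\kappa^{1-\ell}$ and 1 to $\Sigma$. So there are at most $\kappa^\ell/48+1\le N-1$ episodes, and at the end $\Sigma\le\kappa/48+1\le\kappa/24$.

It remains to show that $D^*\le1$. Schedule an episode of $h$ windows at unit speed as follows.

1. Serve the fresh class in the first $h-1$ windows.
2. In window $h$, serve the latest stream of class 1.
3. Serve the last stream of the fresh class.
4. Serve the other streams of class 1, latest first.

This takes time $2h\le2\ell$. The fresh class incurs at most $\ell/b+1/2\le1$. Stream $h-n$ of class 1 is finished within $2n+2$ of its start. So in this episode class 1 incurs at most

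$$\frac1b+c_h\sum_{n\ge1}(2n+2)\kappa^{-n}\le\frac1b+\frac{12c_h}{\kappa}.$$

Its total cost is at most $N/b+12\Sigma/\kappa\le1$. □

Theorems 2 and 3 together prove Theorem 1.

## APPENDIX

## A Proof of Lemma 8

The statement to be proved is the following.

**Lemma 8** *Under $u_2$, $\sum_I|I|\Delta_I\le20\epsilon\bar B$.*

**Proof** Say that $I$ *climbs through* $x$ if $x\ge e^\epsilon\tau_I(t_I)$ and $\tau_I(t)=x$ at some time $t\le T$ when $I$ is overdue. Then

$$\sum_I|I|\Delta_I=\int_0^\infty\ \sum_{I\text{ climbs through }x}|I|\ dx. \tag{13}$$

Fix $x>0$ and let $U_x:=\{t\in[0,T]:\beta(t)\ge e^{-\epsilon}x\}$. If $I$ climbs through $x$ at time $t$, then $t-t_I\ge\epsilon|I|/\gamma$ and

$$[t-\epsilon|I|/\gamma,\ t]\subseteq U_x .$$

Fix a connected component $J$ of $U_x$, and put $t_1:=\inf J$ and $\lambda:=\gamma|J|/\epsilon$. Every block that climbs through $x$ at a time in $J$ has length at most $\lambda$. We count those of a given length $L$.

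For such a block, (5) gives

$$\inf_{I^+}\beta\le e^{-\epsilon}\tau_I(t_I)\le e^{-2\epsilon}x .$$

So $I^+$ contains a point outside $U_x$. That point precedes the climbing time, and is therefore at most $t_1$. It follows that either $t_1\in I^+$ or $I$ is overdue at $t_1$.

At most two blocks of length $L$ are of the first kind. By Lemma 4(c), at most $6H/\epsilon$ are of the second kind. By Lemma 4(b), two blocks of the second kind with the same parity climb through $x$ at times at least $\epsilon L/(2\gamma)$ apart. Hence the second kind also numbers at most $2(1+2\lambda/L)$. Altogether there are at most $\min\{P,\,8\lambda/L\}$ blocks of length $L$.

At most $1+\log_2P$ powers of two lie in $(\lambda/P,\lambda]$, and each contributes a total length of at most $8\lambda$. The lengths $L\le\lambda/P$ together contribute at most $2\lambda$. Since $P\ge32$, the total length of the blocks that climb through $x$ during $J$ is at most

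$$\lambda(8\log_2P+10)\le10\lambda\log_2P=10\epsilon|J| .$$

Sum over $J$ and substitute into (13). The integral over $x$ of the measure of $U_x$ is $e^\epsilon\bar B$. So the left side of (13) is at most $10\epsilon e^\epsilon\bar B\le20\epsilon\bar B$. □

## B Proof of Corollaries 1 and 2

**Proof of Corollary 1** For each class $i$ and each $h=0,\dots,\lceil\log_2n\rceil$, introduce a goal that gives weight $1/(2^hg_i)$ to the first $2^h$ jobs of the class. There are $O(N\log n)$ goals, and $D^*\le1$. By Theorem 2, policy $u_1$ keeps all their ratios below some $\rho=O(\log N+\log\log n)$. If $2^{h-1}<m\le2^h$, the first $m$ jobs of class $i$ have total response time at most $\rho2^hg_i\le2\rho mg_i$.

For optimality, note that each class has at most $N^2$ jobs in the construction of §4.1. Precede that construction by $N^2$ jobs of each class with negligible requirements, and set $g_i:=2b/N^2$. The unit-speed schedule keeps every running average at most $g_i$. Under the policy, the average of the final winner is at least $g_i\lfloor\log_kN\rfloor/(36s)$. □

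**Proof of Corollary 2** By Theorem 3(a), meeting all goals requires $\lfloor\log_kN\rfloor\le9s$, where $k=\lceil3s\rceil$. This gives the lower bound.

For the upper bound, let $\alpha\ge1$. Divide all requirements by $\alpha$ and multiply all weights by $\alpha$. Give job $j$ the window $[r_j,\,r_j+R_j^*/\alpha]$. The jobs whose windows lie in an interval $[t,t+L]$ were served by the reference schedule within $[t,t+\alpha L]$. Their new requirements therefore total at most $L$. So serving by earliest deadline keeps every job within its window, and the new input also has $D^*\le1$.

Running $u_1$ at speed 3 on the new input defines an admissible policy of speed $3\alpha$ for the original one. By Theorem 2, its ratios are at most $C\log N/\alpha$. Take $\alpha=C\log N$. □
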